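\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ceil}[1]{\lceil #1 \rceil}

\title{Strongly Polynomial Approximation of Directed APSP:\\ Square-Root Dependence on the Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bringmann, K\"unnemann and W\k{e}grzycki gave a $(1+\eps)$-approximation for All-Pairs Shortest Paths (APSP) in directed graphs with positive weights that runs in strongly polynomial time $\Ot(n^{(\omega+3)/2}/\eps)$. It calls an algorithm for Min-Max Product $\Ot(1/\eps)$ times. The bound $\omega\le 9/4$ and Uzna\'nski's recent algorithm for Min-Max Product have since pushed the exponent of $n$ slightly below $21/8$, but the factor $1/\eps$ has remained.

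We reduce this factor. Our algorithms are deterministic and work in the same unit-cost floating-point model.
\begin{itemize}
\item We approximate directed APSP with positive weights in strongly polynomial time $\Oh(n^{21/8-\delta}/\sqrt{\eps})$, for an absolute constant $\delta>0$. A simpler version, which needs none of the recent results, runs in time $\Ot(n^{(\omega+3)/2}/\sqrt{\eps})$.
\item We reduce approximate Min-Plus Product to a \emph{single} exact Min-Max Product of dimension $\Oh(n/\eps^{1/3})$. Hence any $\Ot(n^c)$-time algorithm for Min-Max Product yields an approximation scheme for APSP in time $\Ot(n^c/\eps^{c/3})$, in place of $\Ot(n^c/\eps)$.
\item We determine the optimal size of a Sum-to-Max-Covering, the tool behind the earlier reduction: $\ceil{1/\eps}$ layers suffice, and this many are necessary in the worst case.
\end{itemize}
The gain lies in the dependence on $\eps$. For constant $\eps$ we do not improve the exponent of $n$.
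\end{abstract}

\section{Introduction}

The standard approximation schemes for shortest paths in dense graphs treat one order of magnitude at a time. They pay a factor $\log W$ for this, where $W$ is the largest weight, and for floating-point weights this factor can be polynomial in the number $n$ of vertices. A \emph{strongly polynomial} scheme avoids it: its number of arithmetic operations is bounded in terms of $n$ and the error $\eps$ alone.

Such a running time has two exponents, one for $n$ and one for $1/\eps$. For shortest paths in directed graphs, Bringmann, K\"unnemann and W\k{e}grzycki~\cite{BKW} proved that the best possible first exponent is that of an exact matrix product. This paper is about the second exponent.

\subsection{Approximating APSP and Matrix Products}

We consider three problems; Appendix~\ref{app:defs} has the definitions. In \emph{All-Pairs Shortest Paths} (APSP) we want all distances in a directed graph with positive edge weights. The \emph{Min-Plus Product} of $n\times n$ matrices $A,B$ has the entries $\min_k (A[i,k]+B[k,j])$, and their \emph{Min-Max Product} has the entries $\min_k\max\{A[i,k],B[k,j]\}$.

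Zwick~\cite{Zwick} approximates the first two problems within a factor $1+\eps$ in time $\Ot(\frac{n^\omega}{\eps}\log W)$, where $\omega$ is the exponent of matrix multiplication. Bringmann et al.\ removed the factor $\log W$ by a reduction to $\Ot(1/\eps)$ Min-Max Products. With the algorithm of Duan and Pettie~\cite{DP} they obtained time $\Ot(n^{(\omega+3)/2}/\eps)$ \cite[Theorem~1.3]{BKW}. They also gave a reduction in the opposite direction \cite[Theorem~1.4]{BKW}.

Two recent results have lowered the exponent of $n$. The bound $\omega\le9/4$~\cite{OpenAI,ABZ} turns $(\omega+3)/2$ into $21/8$. Uzna\'nski~\cite{Uzn} then computed the Min-Max Product in time $\Oh(n^{\mu})$ for some $\mu<21/8$, and he noted that this gives time $\Ot(n^\mu/\eps)$ for approximate APSP \cite[Appendix~B]{Uzn}. This is the best strongly polynomial approximation scheme we are aware of. It still computes $\Ot(1/\eps)$ separate Min-Max Products, so it becomes cubic near $\eps=n^{-3/8}$. In contrast, $n^\omega/\eps$ stays subcubic down to $\eps=n^{-3/4}$. We therefore ask:

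\begin{center}
\emph{Must a strongly polynomial approximation scheme for directed APSP\\ cost as much as $1/\eps$ Min-Max Products?}
\end{center}

\subsection{Our Results}

We show that it need not. Throughout, weights are positive, $0<\eps\le1/2$, and time is measured in the unit-cost floating-point model of~\cite{BKW}, which we recall in Section~\ref{sec:model}. All our algorithms and reductions are deterministic.

Our main result replaces $1/\eps$ by $1/\sqrt\eps$ and keeps the exponent of $n$ below $21/8$.

\begin{theorem}\label{thm:main}
There is a constant $\delta>0$ such that $(1+\eps)$-Approximate Directed APSP and $(1+\eps)$-Approximate Min-Plus Product can be solved in strongly polynomial time $\Oh(n^{21/8-\delta}/\sqrt\eps)$.
\end{theorem}

The proof uses the bound $\omega\le9/4$ and two theorems of~\cite{Uzn}, which are stated in Section~\ref{sec:tools}. The savings in those two theorems are not explicit, and neither is our $\delta$. The square root alone can be obtained with older tools.

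\begin{theorem}\label{thm:simple}
Both problems can be solved in strongly polynomial time $\Ot(n^{(\omega+3)/2}/\sqrt\eps)$.
\end{theorem}

These two algorithms would not automatically profit from a faster Min-Max Product. Our next result does, since it uses Min-Max Product purely as a black box.

\begin{theorem}\label{thm:single}
$(1+\eps)$-Approximate Min-Plus Product on $n\times n$ matrices reduces to one exact Min-Max Product on $N\times N$ matrices, where $N=\Oh(n/\eps^{1/3})$. The reduction takes strongly polynomial time $\Oh(N^2\log N)$.
\end{theorem}

This sharpens the equivalence of Bringmann et al., whose proof gives $\Ot(n^c/\eps)$ in place of the bound in the second item below. In particular, every truly subcubic scheme with a polynomial dependence on $1/\eps$ can be converted into one with a sublinear dependence.

\begin{corollary}\label{cor:equiv}
For every constant $c\ge2$, the following are equivalent.
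\begin{itemize}
\item $(1+\eps)$-Approximate Directed APSP has a strongly polynomial $\Ot(n^c/\eps^{\Oh(1)})$-time algorithm.
\item $(1+\eps)$-Approximate Directed APSP and $(1+\eps)$-Approximate Min-Plus Product have strongly polynomial $\Ot(n^c/\eps^{c/3})$-time algorithms.
\item Exact Min-Max Product has a strongly polynomial $\Ot(n^c)$-time algorithm.
\end{itemize}
\end{corollary}

Table~\ref{tab:compare} compares the bounds for $\eps=n^{-e}$. Corollary~\ref{cor:equiv} improves on the exponent $\mu+e$ for every $e>0$, whatever the value of $\mu<3$. Theorem~\ref{thm:main} improves on it once $e\ge2(21/8-\mu)$; with the parameters chosen in \cite[Section~2]{Uzn}, the difference $21/8-\mu$ is below $10^{-8}$.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
 & exponent of $n$ & $e=1/4$ & $e=3/8$\\
\hline
Bringmann et al.~\cite{BKW}, with $\omega\le9/4$ & $21/8+e$ & $2.875$ & $3$\\
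Uzna\'nski~\cite{Uzn} & $\mu+e$ & just below $2.875$ & just below $3$\\
Corollary~\ref{cor:equiv} & $\mu+\mu e/3$ & below $2.844$ & below $2.954$\\
Theorem~\ref{thm:main} & $21/8-\delta+e/2$ & below $2.75$ & below $2.8125$\\
\hline
\end{tabular}
\caption{Strongly polynomial approximation schemes for directed APSP with $\eps=n^{-e}$.}
\label{tab:compare}
\end{table}

Going substantially below the square root would require progress on exact algorithms. A Min-Plus Product with integer entries up to $n^{3/4}$ is determined by an approximation with $\eps=n^{-3/4}/3$. Time $\Oh(n^{21/8}/\eps^\kappa)$ would thus solve it exactly in time $\Oh(n^{21/8+3\kappa/4})$, which is cubic precisely at $\kappa=1/2$. For entries of this size, the algorithms we know save only a small power of $n$ over cubic time (see Section~\ref{sec:related}).

Finally, we settle the size of the covering on which~\cite{BKW} is built. A \emph{Sum-to-Max-Covering} of vectors $A,B$ of length $n$ consists of \emph{layers} $(A^{(1)},B^{(1)}),\dots,(A^{(s)},B^{(s)})$ such that for all $i,j$
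\[
A[i]+B[j]\;\le\;\min_{1\le\ell\le s}\max\{A^{(\ell)}[i],B^{(\ell)}[j]\}\;\le\;(1+\eps)(A[i]+B[j]).
\]
Bringmann et al.\ construct one with $\Oh((\frac1\eps+\log n)\log\frac1\eps)$ layers \cite[Theorem~1.7]{BKW}.

\begin{theorem}\label{thm:covering}
Any two positive vectors of length $n$ have a Sum-to-Max-Covering with $\ceil{1/\eps}$ layers, computable in time $\Oh(n/\eps)$. For every $n\ge\ceil{1/\eps}$ there are vectors that have no covering with fewer layers.
\end{theorem}

\subsection{Technical Overview}

Our starting point is the identity
\[
a+b=\min_{0<\lambda<1}\max\Big\{\frac a\lambda,\frac b{1-\lambda}\Big\},
\]
a form of the classical mediant inequality. Restricting $\lambda$ to a grid gives the covering in Theorem~\ref{thm:covering}. For Theorem~\ref{thm:single} we write $\lambda=\frac{y-x}{z-x}$, so that the maximum becomes $(z-x)\cdot\max\{\frac a{y-x},\frac b{z-y}\}$. Each of the three differences involves only two of $x,y,z$. We can therefore attach $x$ to the row index, $y$ to the inner index and $z$ to the column index of one matrix product. It turns out that $\Oh(\eps^{-1/3})$ choices for each of them suffice.

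For Theorems~\ref{thm:main} and~\ref{thm:simple} we use only three values of $\lambda$. Two of them handle all sums in which one summand is negligible, and $\lambda=1/2$ reveals the order of magnitude of every output. What remains is one instance with small integer weights per order of magnitude. There may be many instances, but together they have only $\Ot(n^2)$ entries and requested outputs.

We call this remaining problem \emph{Sparse Min-Plus Product}. An \emph{$(n,m,U)$-instance} is a tripartite graph whose parts $I,K,J$ are copies of $\{1,\dots,n\}$, given as a list of $m$ edges. The edges $(i,k)\in I\times K$ and $(k,j)\in K\times J$ have weights $a(i,k),b(k,j)\in\{0,\dots,U\}$, where $U\ge1$. The edges $(i,j)\in I\times J$ are unweighted and are called \emph{requests}. For each request we want the minimum of $a(i,k)+b(k,j)$ over the common neighbors $k$ of $i$ and $j$. Our main technical result is the following.

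\begin{theorem}[Sparse Min-Plus Product]\label{thm:sparse}
Every $(n,m,U)$-instance can be solved
\begin{enumerate}[label=\textup{(\roman*)}]
\item in time $\Ot(m\cdot n^{(\omega-1)/2}\sqrt U)$, and
\item in time $\Oh(m\cdot n^{5/8-\delta_1}\sqrt U)$, for an absolute constant $\delta_1>0$.
\end{enumerate}
\end{theorem}

Both bounds are linear in $m$, so they can be summed over the instances. Part (i) follows from the degree splitting of Alon, Yuster and Zwick~\cite{AYZ}. That method is tight only for nearly regular graphs of degree $\Delta\approx n^{5/8}\sqrt U$, where it enumerates $n\Delta^2$ paths of length two. For part (ii) we beat this enumeration by a polynomial factor for all $\Delta\ge n^{5/8}$ (Lemma~\ref{lem:bounded}). We merge the vertices of $I$ into about $\Delta$ classes, reduce the weights modulo a small number, and cut $K$ into blocks. A data structure for entries of thin matrix products then tells each request which blocks are worth scanning.

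\subsection{Further Related Work}\label{sec:related}

\paragraph{Origins of the techniques}
The distinction between close and distant summands is due to Bringmann et al. For Min-Plus \emph{Convolution} they already reach a factor $1/\sqrt\eps$, by choosing between brute force and the Fourier transform at each order of magnitude \cite[Section~8.3]{BKW}. Theorem~\ref{thm:simple} is the matrix counterpart of that argument. Summing a sparse triangle bound over many subgraphs is also how monochromatic triangles are found~\cite{VWY,LPV}.

The closest precursor of Lemma~\ref{lem:bounded} is \cite[Section~2.3]{Uzn}, where Uzna\'nski lists unweighted triangles by merging rows, querying his data structure and scanning after each positive answer. We adopt this scheme and combine it with hashing of the weights, as used in reductions from Exact Triangle~\cite{VX,AV}. We choose our moduli greedily as products of small primes, following~\cite{CL,FKP}. Moving a guessed value into an index of a matrix, as we do for Theorem~\ref{thm:single}, is a familiar step in reductions from Min-Plus Product with small weights~\cite{CVX,Fischer}.

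\paragraph{Exact APSP and thin matrix products}
Alman and Vassilevska Williams~\cite{AV} recently solved exact APSP in truly subcubic time, using a fast algorithm for selected entries of a thin matrix product. Improvements and extensions include~\cite{SY,ANV,BG}. The best exponent for APSP reported in~\cite{ANV} is about $2.993$, and Bringmann and Gorbachev~\cite{BG} obtain $2.979$ for Exact Triangle, both for polynomially bounded integer weights. Thus exact algorithms become competitive when $\eps$ approaches $n^{-3/4}$. At the other end, Zwick's algorithm remains faster than ours when $\log W$ is well below $n^{3/8}\sqrt\eps$.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the model and states the results we use. Section~\ref{sec:apsp} derives Theorems~\ref{thm:main} and~\ref{thm:simple} from Theorem~\ref{thm:sparse}. Section~\ref{sec:equiv} contains the reduction to a single Min-Max Product, and Section~\ref{sec:covering} the optimal covering. Theorem~\ref{thm:sparse} is proved in Section~\ref{sec:sparse}.

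\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$ and take logarithms to base $2$. The notation $\Ot$ hides factors polylogarithmic in $n$, $1/\eps$ and $U$, and nothing that depends on $W$. After rescaling, input weights lie in $[1,\infty]$.

In running times, $\omega\ge2$ stands for any constant such that $n\times n$ matrices over $\mathbb Q$ can be multiplied with $\Oh(n^\omega)$ operations. Every constant above $9/4$ qualifies~\cite{OpenAI,ABZ}. Where we use this bound we write $9/4+o(1)$. All those estimates have constant slack in the exponent, so one fixed $\omega$ close enough to $9/4$ suffices.

\subsection{Machine Model and Input Format}\label{sec:model}

We use the model of \cite[Section~2.1]{BKW}. It is a Word RAM on which the inputs of approximate problems are floating-point numbers, here with mantissas of $\Theta(\log\frac n\eps)$ bits. Arithmetic, comparisons and access to exponents take unit time. We follow~\cite{BKW} in treating floating-point arithmetic as exact; the rounding errors are absorbed by a slightly longer mantissa and a constant-factor change of $\eps$.

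A Min-Max Product depends only on the order of the entries. We always compute it on their ranks and translate the result back, which costs one sort. Sparse Min-Plus Product is a problem on small integers and is solved on the ordinary Word RAM.

\subsection{Tools}\label{sec:tools}

For $a,b\in(0,\infty]$ and $0<\lambda<1$ let $f_\lambda(a,b):=\max\{\frac a\lambda,\frac b{1-\lambda}\}$.

\begin{lemma}\label{lem:mediant}
We always have $f_\lambda(a,b)\ge a+b$. If $a,b$ are finite, $\theta=\frac a{a+b}$, $\eps>0$ and $\frac\theta{1+\eps}\le\lambda\le\frac{\theta+\eps}{1+\eps}$, then $f_\lambda(a,b)\le(1+\eps)(a+b)$.
\end{lemma}
\begin{proof}
The sum $a+b=\lambda\cdot\frac a\lambda+(1-\lambda)\cdot\frac b{1-\lambda}$ is a weighted average of the two terms of the maximum. For the second statement, the hypothesis says that $\lambda\ge\frac\theta{1+\eps}$ and $1-\lambda\ge\frac{1-\theta}{1+\eps}$, and we have $\frac a\theta=\frac b{1-\theta}=a+b$.
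\end{proof}

The next fact is standard. One cuts the product into $\Oh((n/\ell)^2)$ square products of dimension $\ell$, and one encodes a weight $a$ by the monomial $t^a$ and $\infty$ by $0$~\cite{AGM,Zwick}.

\begin{fact}\label{fact:dense}
Let $1\le\ell\le n$ and $U\ge1$. Consider a matrix product whose three dimensions are at most $n$, one of them being at most $\ell$. If the entries are integer polynomials of degree at most $U$ with coefficients bounded by $n^{\Oh(1)}$, the product can be computed in time $\Ot(Un^2\ell^{\omega-2})$. The same bound holds for a Min-Plus Product with entries in $\{0,\dots,U\}\cup\{\infty\}$.
\end{fact}

\begin{theorem}[{\cite{DP} and \cite[Theorem~1.1]{Uzn}}]\label{thm:minmax}
The Min-Max Product of $n\times n$ matrices can be computed deterministically in time $\Ot(n^{(\omega+3)/2})$, and also in time $\Oh(n^{21/8-\delta_0})$ for an absolute constant $\delta_0>0$.
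\end{theorem}

\begin{theorem}[{Special case of \cite[Theorem~1.3]{Uzn}}]\label{thm:ds}
There is a constant $0<\beta\le0.001$ with the following property. Boolean matrices $X$ of size $\ceil{n^{5/8}}\times\ceil{n^{0.38}}$ and $Y$ of size $\ceil{n^{0.38}}\times n$ can be preprocessed deterministically in time $\Oh(n^{13/8-\beta})$ so that any entry of the integer product $XY$ can then be computed in time $\Oh(n^{0.001})$.
\end{theorem}

The theorem in~\cite{Uzn} covers products of shape $n^x\times n^y\times n^z$ with $y\le\frac{xz}{x+z}$. For any fixed $\xi>0$ it gives query time $\Oh(n^\xi)$ and a preprocessing exponent strictly below $x+z$. We have taken $x=5/8$, $z=1$, $y=0.38<5/13$ and $\xi=0.001$. Decreasing $\beta$ only weakens the statement.

\section{Faster Approximation for Directed APSP}\label{sec:apsp}

In this section we prove Theorems~\ref{thm:main} and~\ref{thm:simple}, assuming Theorem~\ref{thm:sparse}. The step from APSP to Min-Plus Product is known.

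\begin{lemma}[{\cite{Zwick}; see \cite[Theorem~3.1]{BKW}}]\label{lem:squaring}
$(1+\eps)$-Approximate Directed APSP reduces in time $\Oh(n^2\log n)$ to $\ceil{\log n}$ instances of $(1+\eps')$-Approximate Min-Plus Product on $n\times n$ matrices, where $\eps'=\eps/(2\ceil{\log n})$.
\end{lemma}
\begin{proof}
Start with the matrix $D$ of edge weights, with $\infty$ for non-edges. In each round, replace $D$ by the entrywise minimum of $D$ and an approximate Min-Plus Product of $D$ with itself. After $r$ rounds, an entry off the diagonal is at least the distance, and at most $(1+\eps')^r$ times the weight of any path with at most $2^r$ edges between the two vertices. Since $(1+\eps')^{\ceil{\log n}}\le \exp(\eps/2)\le1+\eps$, it remains to set the diagonal to $0$.
\end{proof}

\begin{theorem}\label{thm:reduction}
$(1+\eps)$-Approximate Min-Plus Product reduces in strongly polynomial time $\Ot(n^2)$ to three Min-Max Products of $n\times n$ matrices and a family of $(n,m_q,\ceil{8/\eps})$-instances of Sparse Min-Plus Product with $\sum_q m_q=\Oh(n^2\log\frac1\eps)$.
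\end{theorem}

\begin{proof}
Let $C$ be the exact Min-Plus Product of $A$ and $B$. For $0<\lambda<1$ let $C_\lambda$ be the Min-Max Product of $A/\lambda$ and $B/(1-\lambda)$, so that $C_\lambda[i,j]=\min_kf_\lambda(A[i,k],B[k,j])$. The reduction is Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
\caption{$\textsc{ApproxMinPlus}(A,B,\eps)$.}\label{alg:main}
\begin{algorithmic}[1]
\State Compute $C_{1/2}$, $C_\lambda$ and $C_{1-\lambda}$ for $\lambda:=\eps/(1+\eps)$
\State $\tilde C:=$ the entrywise minimum of $C_\lambda$ and $C_{1-\lambda}$
\State $q(i,j):=\ceil{\log C_{1/2}[i,j]}$ for all $i,j$ with $C_{1/2}[i,j]<\infty$
\For{each value $q$ that occurs among the $q(i,j)$}
  \State $u_q:=\eps2^q/8$
  \State Create a graph $G_q$ whose requests are the pairs $(i,j)$ with $q(i,j)=q$
  \State Add an edge $(i,k)$ of weight $\ceil{A[i,k]/u_q}$ whenever $u_q<A[i,k]\le2^q$
  \State Add an edge $(k,j)$ of weight $\ceil{B[k,j]/u_q}$ whenever $u_q<B[k,j]\le2^q$
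  \State $S_q:=\textsc{SparseMinPlus}(G_q)$
  \State $\tilde C[i,j]:=\min\{\tilde C[i,j],\,u_q\cdot S_q(i,j)\}$ for every request $(i,j)$ of $G_q$
\EndFor
\State \Return $\tilde C$
\end{algorithmic}
\end{algorithm}

\paragraph{Correctness}
By Lemma~\ref{lem:mediant}, and because weights are rounded up, we have $\tilde C\ge C$ entrywise. For the upper bound fix $i,j$ with $C[i,j]<\infty$ and an optimal index $k$. Write $a=A[i,k]$ and $b=B[k,j]$.

If $a\le\eps b$, then $C_\lambda[i,j]\le(1+\eps)\max\{a/\eps,b\}=(1+\eps)b\le(1+\eps)C[i,j]$. If $b\le\eps a$, the same holds for $C_{1-\lambda}$.

Otherwise $\min\{a,b\}>\eps\max\{a,b\}$. Let $q=q(i,j)$. From $C\le C_{1/2}\le2C$ we get $C[i,j]\le2^q<4C[i,j]$. Hence $a,b\le2^q$ and $\max\{a,b\}>2^q/8$, and therefore $\min\{a,b\}>u_q$. Both edges $(i,k)$ and $(k,j)$ thus belong to $G_q$, and
\[
u_q\cdot S_q(i,j)\le a+b+2u_q=C[i,j]+\eps2^q/4\le(1+\eps)C[i,j].
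\]

\paragraph{Size and running time}
All weights in $G_q$ are at most $\ceil{8/\eps}$. An entry $x$ of $A$ or $B$ yields an edge of $G_q$ only if $x\le2^q<8x/\eps$, which holds for $\Oh(\log\frac1\eps)$ integers $q$. Each pair $(i,j)$ is a request at most once. So the graphs have $\Oh(n^2\log\frac1\eps)$ edges in total. To build them, we list the relevant values of $q$ for every entry and every request, and sort this list by $q$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:simple}]
Combine Theorem~\ref{thm:reduction} with the first bound of Theorem~\ref{thm:minmax} and with Theorem~\ref{thm:sparse}(i). This approximates the Min-Plus Product in time
\[
\Ot\Big(n^{(\omega+3)/2}+\sum_qm_q\cdot n^{(\omega-1)/2}/\sqrt\eps\Big)=\Ot\big(n^{(\omega+3)/2}/\sqrt\eps\big).
\]
Lemma~\ref{lem:squaring} gives the same bound for APSP, which proves Theorem~\ref{thm:simple}.

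With the second bound of Theorem~\ref{thm:minmax} and with Theorem~\ref{thm:sparse}(ii), both problems take time $\Ot(n^{21/8-\delta_0}+n^{21/8-\delta_1}/\sqrt\eps)$. Fix $0<\delta<\min\{\delta_0,\delta_1,1/8\}$. For $\eps\ge1/n$ the hidden factors are polylogarithmic in $n$, and we obtain $\Oh(n^{21/8-\delta}/\sqrt\eps)$. For $\eps<1/n$ the exact cubic algorithms already meet this bound.
\end{proof}

\section{A Sharper Equivalence with Min-Max Product}\label{sec:equiv}

We now prove Theorem~\ref{thm:single} and Corollary~\ref{cor:equiv}. We need three small sets whose ratios $\frac{y-x}{z-x}$ form a fine net of the unit interval.

\begin{lemma}\label{lem:net}
For $0<\eta\le1/2$ we can compute, in time $\Ot(\eta^{-1/3})$, sets $X,Y,Z\subset\ZZ$ of size $\Oh(\eta^{-1/3})$ with the following property. For every $\rho\in[\eta,1-\eta]$ there are $x\in X$, $y\in Y$, $z\in Z$ with $x<y<z$ and
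\[
\Big|\frac{y-x}{z-x}-\rho\Big|\le\frac\eta2 .
\]
\end{lemma}

\begin{proof}
For each integer $0\le q\le\log\frac1\eta$, put $h=h_q:=\ceil{(2^q\eta)^{-1/3}}$ and
\[
X_q:=\{-h^3-\ell h: 0\le\ell\le h\},\qquad Y_q:=\{0,\dots,h\},\qquad Z_q:=\{2^qh^2\ell: h\le\ell\le2h\},
\]
where $\ell$ ranges over integers. Let $X:=\bigcup_q(X_q\cup-Z_q)$, $Y:=\bigcup_q(Y_q\cup-Y_q)$ and $Z:=\bigcup_q(Z_q\cup-X_q)$. Since $h_q\le2(2^q\eta)^{-1/3}$, the sizes are bounded by a geometric series with sum $\Oh(\eta^{-1/3})$.

Suppose first that $\rho\le1/2$. Then $r:=\frac\rho{1-\rho}$ lies in $[\eta,1]$, so one of our values $q$ satisfies $1/2<2^qr\le1$. Let $h=h_q$. As $z$ runs through $Z_q$, the number $rz$ starts at or below $h^3$, ends above $h^3$, and grows in steps of at most $h^2$. So we can choose $z\in Z_q$ with $h^3\le rz\le h^3+h^2$, and then $x\in X_q$ with $0\le x+rz\le h$. The point
\[
y^*:=(1-\rho)x+\rho z=(1-\rho)(x+rz)
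\]
lies in $[0,h]$ and satisfies $\frac{y^*-x}{z-x}=\rho$. Let $y\in Y_q$ be an integer nearest to $y^*$. As $z-x\ge2^qh^3\ge1/\eta$, the ratio $\frac{y-x}{z-x}$ is within $\eta/2$ of $\rho$. In particular it lies strictly between $0$ and $1$, so $x<y<z$.

If $\rho>1/2$, find $(x,y,z)$ for $1-\rho$ as above and use $(-z,-y,-x)$.
\end{proof}

\begin{algorithm}[ht]
\caption{$\textsc{SingleProduct}(A,B,\eps)$.}\label{alg:single}
\begin{algorithmic}[1]
\State Compute $X,Y,Z$ by Lemma~\ref{lem:net} with $\eta:=\frac\eps{2(1+\eps)}$
\State $A'[(i,x),(k,y)]:=A[i,k]/(y-x)$ if $x<y$, and $\infty$ otherwise \Comment{$x\in X$, $y\in Y$}
\State $B'[(k,y),(j,z)]:=B[k,j]/(z-y)$ if $y<z$, and $\infty$ otherwise \Comment{$y\in Y$, $z\in Z$}
\State $C':=$ the Min-Max Product of $A'$ and $B'$
\State \Return $\tilde C$ with $\tilde C[i,j]:=\min\{(z-x)\cdot C'[(i,x),(j,z)]: x\in X,\ z\in Z,\ x<z\}$
\end{algorithmic}
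\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Run Algorithm~\ref{alg:single}, padding $A'$ and $B'$ with $\infty$ to square matrices of dimension $N=\Oh(n/\eps^{1/3})$. Apart from the Min-Max Product this takes time $\Oh(N^2\log N)$, including the conversion to ranks. Unfolding the definitions gives
\[
\tilde C[i,j]=\min_k\ \min_{x<y<z}\ f_{(y-x)/(z-x)}\big(A[i,k],B[k,j]\big),
\]
where $(x,y,z)$ ranges over $X\times Y\times Z$. By Lemma~\ref{lem:mediant} this is at least the exact value $C[i,j]$.

If $C[i,j]$ is finite, let $k$ be optimal and $\theta=A[i,k]/C[i,j]$. The interval $[\frac\theta{1+\eps},\frac{\theta+\eps}{1+\eps}]$ is contained in $[0,1]$ and has length $2\eta$, so its midpoint $\rho$ lies in $[\eta,1-\eta]$. By Lemma~\ref{lem:net} the interval contains one of our ratios. Lemma~\ref{lem:mediant} now gives $\tilde C[i,j]\le(1+\eps)C[i,j]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equiv}]
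The first statement implies the third by \cite[Theorem~1.4]{BKW}. The third implies the second by Theorem~\ref{thm:single} and Lemma~\ref{lem:squaring}, since $N^c=\Oh(n^c/\eps^{c/3})$ and $c\ge2$. The second trivially implies the first.
\end{proof}

\section{Optimal Sum-to-Max-Covering}\label{sec:covering}

\begin{proof}[Proof of Theorem~\ref{thm:covering}]
Let $s=\ceil{1/\eps}$. For $\ell\in[s]$ put $\lambda_\ell=\frac\ell{s+1}$, and define $A^{(\ell)}:=A/\lambda_\ell$ and $B^{(\ell)}:=B/(1-\lambda_\ell)$. By Lemma~\ref{lem:mediant}, no layer underestimates a sum. Given finite $A[i],B[j]$, let $\theta=\frac{A[i]}{A[i]+B[j]}$ and $\ell=\ceil{s\theta}\in[s]$. Then $\frac{s\theta}{s+1}\le\lambda_\ell\le\frac{s\theta+1}{s+1}$. This is the hypothesis of Lemma~\ref{lem:mediant} with $1/s\le\eps$ in place of $\eps$, so layer $\ell$ gives the required approximation.

For the lower bound note that $\eps(s-1)<1$. We can therefore choose $\Gamma>0$ so large that $S:=2+(s-1)\Gamma$ satisfies $\eps S<\Gamma$. Let $A[i]=B[i]=1+(i-1)\Gamma$ for $i\in[n]$. For every $i\in[s]$ we have $A[i]+B[s+1-i]=S$, so in any covering some layer $\ell$ has $A^{(\ell)}[i]\le(1+\eps)S$ and $B^{(\ell)}[s+1-i]\le(1+\eps)S$. If one layer $\ell$ served two indices $i<i'$, we would get
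\[
\max\{A^{(\ell)}[i'],B^{(\ell)}[s+1-i]\}\le(1+\eps)S<S+\Gamma\le A[i']+B[s+1-i],
\]
which a covering forbids. Hence there are at least $s$ layers.
\end{proof}

The lower bound also shows that no choice of sets improves the cube root in Algorithm~\ref{alg:single}. If that algorithm is correct for $X,Y,Z$, then the triples $x<y<z$ define a Sum-to-Max-Covering of any two vectors, and so $|X|\,|Y|\,|Z|\ge1/\eps$. This does not rule out better reductions of a different form.

\section{Sparse Min-Plus Product}\label{sec:sparse}

It remains to prove Theorem~\ref{thm:sparse}. Section~\ref{sec:degrees} proves part (i). Section~\ref{sec:bounded} treats graphs of bounded degree, and Section~\ref{sec:combine} combines the two algorithms to prove part (ii). We keep the edges in a search tree, so an edge and its weight can be looked up in time $\Oh(\log n)$.

\subsection{Splitting by Degrees}\label{sec:degrees}

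\begin{lemma}[cf.~\cite{AYZ}]\label{lem:ayz}
For any $d\ge1$, an $(n,m,U)$-instance can be solved in time $\Ot(md+U\min\{n,m/d\}^\omega)$.
\end{lemma}
\begin{proof}
At each vertex of degree at most $d$, enumerate all pairs of incident edges. Whenever a pair extends to a triangle, update the minimum of the triangle's request. There are $\Oh(md)$ such pairs. Every other triangle has three vertices of degree above $d$. Each part has at most $\min\{n,2m/d\}$ such vertices, and we apply Fact~\ref{fact:dense} to them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}(i)]
For $d=n^{(\omega-1)/2}\sqrt U$ we have $U\min\{n,m/d\}^\omega\le Un^{\omega-1}\cdot m/d=md$.
\end{proof}

\subsection{Graphs of Bounded Degree}\label{sec:bounded}

From now on we assume that $n$ exceeds a sufficiently large absolute constant; otherwise brute force suffices.

\begin{lemma}\label{lem:bounded}
Let $\sigma:=\beta/5$, with $\beta$ from Theorem~\ref{thm:ds}. Let $n^{5/8}\le\Delta\le2n$ and $U\le n$. An $(n,m,U)$-instance of maximum degree at most $\Delta$ can be solved in time $\Oh(n^{1-\sigma}\Delta^2)$.
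\end{lemma}

We first show how to find good moduli deterministically. Then we solve a decision version in which every request has a target value, and finally we compute the minima bit by bit.

\subsubsection{Finding a Modulus}

\begin{lemma}[cf.~\cite{CL,FKP}]\label{lem:modulus}
Let $\mathcal Z$ be a multiset of integers of absolute value at most $n^3$, and let $n^{0.001}\le P\le2n$. Suppose that an oracle returns, for any positive integer $Q\le2^{100}P$, the number of elements of $\mathcal Z$ divisible by $Q$. With $\Oh(n^{0.01})$ oracle calls and $\Ot(n^{0.01})$ further time, we can find an integer $Q$ with $P\le Q\le2^{100}P$ that divides only $\Ot(|\mathcal Z|/P)$ nonzero elements of $\mathcal Z$.
\end{lemma}
\begin{proof}
Let $R=P^{1/100}$, so that $n^{10^{-5}}\le R=\Oh(n^{0.01})$. Sieve out the $\Theta(R/\log R)$ primes in $(R,2R]$. Start with $Q=1$ and repeat the following $100$ times: call the oracle on $Q\pi$ for each of these primes $\pi$, and replace $Q$ by the product with the smallest answer. At the end $P\le Q\le2^{100}P$.

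Zeros contribute equally to all answers, so each round minimizes the number of nonzero multiples. If $z\ne0$ is a multiple of the current $Q$, then $z/Q$ has at most $\log_R(n^3)=\Oh(1)$ prime factors above $R$. Averaging over $\pi$, each round multiplies the number of nonzero multiples by $\Oh(\log n/R)$. After $100$ rounds the total factor is $\Ot(1/P)$.
\end{proof}

\subsubsection{Testing Targets}

\begin{lemma}\label{lem:target}
In the setting of Lemma~\ref{lem:bounded}, let every request $(i,j)$ have a target $c(i,j)\in\{0,\dots,2n+2\}$. Call a common neighbor $k$ a \emph{witness} of $(i,j)$ if $a(i,k)+b(k,j)=c(i,j)$. In time $\Ot(n^{1-\beta/4}\Delta^2)$ we can determine all requests that have a witness.
\end{lemma}

\begin{proof}
We use the parameters
\[
T:=n\Delta^2,\qquad w:=n^{0.002},\qquad L:=w\,n^{\beta/4},\qquad\Lambda:=2n+3 .
\]
The graph has $\Oh(n\Delta)$ edges and at most $T$ triangles. We show that each of the following four steps takes time $\Ot(Tn^{-\beta/4})$.

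\paragraph{Step 1: Cutting $K$ into blocks}
Let $\mathcal Z$ contain $k-k'$ for every $i\in I$ and every ordered pair of distinct neighbors $k,k'\in K$ of $i$. Then $|\mathcal Z|\le T$. The multiples of $Q$ in $\mathcal Z$ can be counted in time $\Ot(n\Delta)$, by sorting each neighborhood by residue. Lemma~\ref{lem:modulus} with $P=\Delta/w$ thus yields a modulus $M=\Theta(\Delta/w)$ in time $\Ot(n^{1.01}\Delta)$. It divides $K$ into the \emph{blocks} $K_r:=\{k:k\equiv r\pmod M\}$ for $r\in\ZZ_M$, and
\begin{equation}\label{eq:block}
|K_r|\le\ceil{nw/\Delta}=\Oh(n^{0.377}).
\end{equation}

Let $x_{i,r}$ be the number of neighbors of $i$ in $K_r$. By the choice of $M$ we have $\sum_{i,r}x_{i,r}(x_{i,r}-1)=\Ot(n\Delta w)$. Hence only $\Ot(n\Delta w/L)=\Ot(n^{1-\beta/4}\Delta)$ edges $(i,k)$ belong to pairs $(i,r)$ with $x_{i,r}>L$. For each such edge, go through the at most $\Delta$ requests $(i,j)$ and report those for which $k$ is a witness. Then delete the edge. This takes time $\Ot(Tn^{-\beta/4})$. From now on, every $i\in I$ has at most $L$ neighbors in each block, and we store these lists.

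\paragraph{Step 2: Merging vertices and hashing weights}
A \emph{walk} is a tuple $(i',k,j,i)\in I\times K\times J\times I$ such that $(i',k)$ and $(k,j)$ are edges and $(i,j)$ is a request. Its \emph{defect} is
\[
\big(a(i',k)+\Lambda i'\big)+b(k,j)-\big(c(i,j)+\Lambda i\big).
\]
Since $|a(i',k)+b(k,j)-c(i,j)|<\Lambda$, the defect is zero if and only if $i'=i$ and $k$ is a witness of $(i,j)$. Defects have absolute value at most $n^3$. We say that a walk \emph{survives} a pair of moduli $(H,p)$ if $H$ divides $i-i'$ and $p$ divides the defect.

\begin{claim}\label{cl:moduli}
In time $\Oh(Tn^{-0.08})$ we can find integers $H=\Theta(\Delta)$ and $p=\Theta(wn^{\beta/2})$ such that only $\Ot(T/p)$ walks with nonzero defect survive $(H,p)$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:moduli}]
We first explain how to count the survivors for given $H=\Oh(\Delta)$ and $p=\Oh(n^{0.0025})$. Over the ring $\ZZ[t]/(t^p-1)$, form the matrices
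\[
\hat A[h,k]:=\sum_{\substack{i'\equiv h\ (\mathrm{mod}\ H)\\(i',k)\text{ an edge}}}t^{\,a(i',k)+\Lambda i'},
\qquad
\hat B[k,j]:=\begin{cases}t^{\,b(k,j)}&\text{if $(k,j)$ is an edge,}\\0&\text{otherwise.}\end{cases}
\]
The number of surviving walks that end with the request $(i,j)$ is the coefficient of $t^{\,c(i,j)+\Lambda i}$ in $(\hat A\hat B)[i\bmod H,\,j]$. The matrix $\hat A$ has at most $\min\{H,n\}$ nonzero rows. By Fact~\ref{fact:dense}, one count takes time
\[
p\,n^{2+o(1)}\Delta^{1/4}=T\cdot p\,n^{1+o(1)}\Delta^{-7/4}\le T\cdot n^{0.0025-3/32+o(1)},
\]
where we used $\Delta\ge n^{5/8}$. So $\Oh(n^{0.01})$ counts take time $\Oh(Tn^{-0.08})$.

There are at most $n\Delta^3$ walks. Apply Lemma~\ref{lem:modulus} to their differences $i-i'$ with $P=\Delta$, using counts with $p=1$ as the oracle. This gives $H=\Theta(\Delta)$ such that $\Ot(T)$ walks with $i'\ne i$ survive $(H,1)$. The walks with $i'=i$ are the triangles, so altogether $\Ot(T)$ walks survive $(H,1)$. Now keep $H$ fixed and apply Lemma~\ref{lem:modulus} to the defects of these walks, with $P=wn^{\beta/2}\le n^{0.0025}$. The resulting modulus is $p$.
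\end{proof}

\paragraph{Step 3: Building the data structures}
For each block $K_r$ we define Boolean matrices $X_r$ and $Y_r$. The rows of $X_r$ are indexed by $\ZZ_H$, the inner dimension by $K_r\times\ZZ_p$, and the columns of $Y_r$ by $J\times\ZZ_p$:
\begin{align*}
X_r[h,(k,u)]=1&\iff\text{some edge $(i',k)$ has $i'\equiv h\ (\mathrm{mod}\ H)$ and $a(i',k)+\Lambda i'\equiv u\ (\mathrm{mod}\ p)$},\\
Y_r[(k,u),(j,v)]=1&\iff\text{$(k,j)$ is an edge and $u+b(k,j)\equiv v\ (\mathrm{mod}\ p)$}.
\end{align*}
For a request $(i,j)$, the entry
\begin{equation}\label{eq:entry}
(X_rY_r)\big[\,i\bmod H,\ \big(j,\ (c(i,j)+\Lambda i)\bmod p\big)\big]
\end{equation}
is positive if and only if some walk $(i',k,j,i)$ with $k\in K_r$ survives $(H,p)$.

By~\eqref{eq:block}, the inner dimension is $|K_r|\,p=\Oh(n^{0.3795})$, which is at most $n^{0.38}$ for large $n$. Cut $X_r$ into $\Oh(\Delta/n^{5/8})$ strips of $\ceil{n^{5/8}}$ rows, cut $Y_r$ into $p$ strips of $n$ columns, and pad with zeros. Apply Theorem~\ref{thm:ds} to every pair of strips. A pair of strips has only $\Oh(n^{1.38})$ entries, and each edge $(i',k)$ sets one entry of one matrix $X_r$, so writing down the strips is cheaper than preprocessing them. Over all blocks the time is
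\[
\Oh\Big(M\cdot\frac\Delta{n^{5/8}}\cdot p\cdot n^{13/8-\beta}\Big)=\Oh\Big(T\cdot\frac pw\cdot n^{-\beta}\Big)=\Oh(Tn^{-\beta/2}).
\]

\paragraph{Step 4: Querying and scanning}
For each request $(i,j)$, go through the blocks and query the entry~\eqref{eq:entry}. If it is positive, \emph{scan} the block, that is, test for each of the at most $L$ neighbors of $i$ in $K_r$ whether it is a witness. At the first witness, report $(i,j)$ and move on to the next request.

Every reported request has a verified witness. Conversely, let $k\in K_r$ be a witness of $(i,j)$ whose edge $(i,k)$ was not deleted in Step~1. The walk $(i,k,j,i)$ has defect zero and survives. So block $K_r$ is scanned, unless the request has been reported earlier. The algorithm is therefore correct.

There are at most $n\Delta M$ queries, which take time $\Oh(T\cdot n^{0.001}/w)=\Oh(Tn^{-0.001})$. At most $n\Delta$ scans succeed, one per request. If the scan of $K_r$ for $(i,j)$ fails, then some walk $(i',k,j,i)$ with $k\in K_r$ survives, and its defect is nonzero because $K_r$ contains no witness. This walk determines $i$, $j$ and $r$. By Claim~\ref{cl:moduli} there are thus $\Ot(T/p)$ failed scans. All scans together take time
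\[
\Ot\big((n\Delta+T/p)\cdot L\big)=\Ot(Tn^{-\beta/4}).\qedhere
\]
\end{proof}

\subsubsection{From Targets to Minima}

\begin{proof}[Proof of Lemma~\ref{lem:bounded}]
Let $S_\ell(i,j)$ be the answer to the request $(i,j)$ after every weight $x$ has been replaced by $\lfloor x/2^\ell\rfloor$. We want $S_0$. For $\ell=\lfloor\log n\rfloor+1$ all weights are zero. One call of Lemma~\ref{lem:target} with all targets zero then finds the requests with $S_\ell(i,j)=0$. The other requests have no common neighbor; we answer $\infty$ and discard them.

For each remaining request, $S_\ell(i,j)-2S_{\ell+1}(i,j)\in\{0,1,2\}$, because $\lfloor x/2^\ell\rfloor-2\lfloor x/2^{\ell+1}\rfloor\in\{0,1\}$ for every weight $x$. Given $S_{\ell+1}$, we test the three candidates, which are at most $2n+2$, by three calls of Lemma~\ref{lem:target}. The smallest candidate that has a witness is $S_\ell(i,j)$. After $\Oh(\log n)$ calls we know $S_0$. The total time is $\Ot(n^{1-\beta/4}\Delta^2)=\Oh(n^{1-\sigma}\Delta^2)$.
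\end{proof}

\subsection{Combining the Algorithms}\label{sec:combine}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}(ii)]
Let $\gamma:=\sigma/20$ and $d:=n^{5/8}\sqrt U$, so that $Un^{5/4}=d^2$. We show that time $md\cdot n^{-\gamma/3+o(1)}$ always suffices. The theorem then holds with $\delta_1:=\gamma/4$.

If $d\ge n^{1+\gamma}$, we try all $k$ for every request, in time $\Oh(mn\log n)\le md\cdot n^{-\gamma+o(1)}$. So assume $d<n^{1+\gamma}$, which implies $U<n^{3/4+2\gamma}\le n$. We distinguish three cases according to the number of edges.

\medskip
\emph{Case 1: $m\ge dn^{1+\gamma}$.} We compute the full Min-Plus Product by Fact~\ref{fact:dense}. This takes time $Un^{9/4+o(1)}=d^2n^{1+o(1)}\le md\cdot n^{-\gamma+o(1)}$.

\medskip
\emph{Case 2: $m\le dn^{1-\gamma}$.} We apply Lemma~\ref{lem:ayz} with the threshold $d':=dn^{-\gamma/3}$. Its first term is $md\cdot n^{-\gamma/3}$. Since $m/d'\le n^{1-2\gamma/3}$, its second term is at most
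\[
\frac m{d'}\cdot U\cdot n^{(5/4)(1-2\gamma/3)+o(1)}=md\cdot n^{\gamma/3-5\gamma/6+o(1)}=md\cdot n^{-\gamma/2+o(1)}.
\]

\medskip
\emph{Case 3: $dn^{1-\gamma}<m<dn^{1+\gamma}$.} Call a vertex \emph{heavy} if its degree exceeds $dn^{9\gamma}$. There are at most $2n^{1-8\gamma}$ heavy vertices. For each of the three parts in turn, restrict this part to its heavy vertices and compute the resulting Min-Plus Product by Fact~\ref{fact:dense}. This accounts for all triangles with a heavy vertex, in time
\[
Un^{2+o(1)}\big(n^{1-8\gamma}\big)^{1/4}=d^2n^{1-2\gamma+o(1)}.
\]
Now delete all edges at heavy vertices. The remaining graph has maximum degree at most $\Delta:=\min\{dn^{9\gamma},2n\}$, and $\Delta\ge n^{5/8}$. By Lemma~\ref{lem:bounded} it can be solved in time
\[
\Oh(n^{1-\sigma}\Delta^2)\le\Oh(d^2n^{1-\sigma+18\gamma})=\Oh(d^2n^{1-2\gamma}).
\]
For each request we return the smallest value found. As $dn<mn^\gamma$, the total time is at most $md\cdot n^{-\gamma+o(1)}$.
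\end{proof}

\appendix
\section{Problem Definitions}\label{app:defs}

A \emph{$(1+\eps)$-approximation} of $x\in[0,\infty]$ is a value $\tilde x$ with $x\le\tilde x\le(1+\eps)x$.

\begin{description}[style=nextline]
\item[$(1+\eps)$-Approximate Directed APSP]
\textbf{Input:} A directed graph on $n$ vertices with edge weights in $[1,\infty)$.\\
\textbf{Task:} For every ordered pair of vertices, output a $(1+\eps)$-approximation of their distance.

\item[$(1+\eps)$-Approximate Min-Plus Product]
\textbf{Input:} Two $n\times n$ matrices $A,B$ with entries in $[1,\infty]$.\\
\textbf{Task:} For all $i,j\in[n]$, output a $(1+\eps)$-approximation of $\min_k(A[i,k]+B[k,j])$.

\item[Min-Max Product]
\textbf{Input:} Two $n\times n$ matrices $A,B$ over a totally ordered set.\\
\textbf{Task:} For all $i,j\in[n]$, output $\min_k\max\{A[i,k],B[k,j]\}$.

\item[Sparse Min-Plus Product]
\textbf{Input:} The $m$ edges of a tripartite graph with parts $I,K,J$ of size $n$, with weights $a(i,k),b(k,j)\in\{0,\dots,U\}$ on the edges in $I\times K$ and $K\times J$.\\
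\textbf{Task:} For every edge $(i,j)\in I\times J$, output the minimum of $a(i,k)+b(k,j)$ over the common neighbors $k$ of $i$ and $j$, or $\infty$ if there is none.
\end{description}

\end{document}
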